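# Treatment Effect Estimation from a Non-stationary Logging Policy under an Unknown Additive Time Trend: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In *adaptive experiments*, weighting by the *average logging policy* permits inference even when the policy fluctuates or is deterministic. Such weighting compares outcomes from different periods, so a time trend can make it inconsistent. This paper allows an arbitrary bounded, history-dependent additive trend that is common to all actions and covariates. We assume that covariates are i.i.d., that the logging policies are recorded, and that the $T$ periods split into $m$ windows, each *connected* with a known spectral gap $\lambda$. Deterministic policies can satisfy this condition. We construct an estimator with root mean squared error $O((\lambda T)^{-1/2}+e^{-\lambda m/32})$, without smoothness or convergence assumptions. For two actions and $\lambda\le1/16$, both terms are unavoidable in the worst case, up to constants including the one in the exponent, even if the logging algorithm is known. Suppose also that the first two time-averaged moments of the policy converge, the noise is homoscedastic, and the nuisance estimators are consistent at any rate. Then an augmented estimator is asymptotically normal and efficient when the window length and $m/\log T$ diverge. No estimator has this guarantee when $m=O(\log T)$.

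## 1. Introduction

Estimating the average treatment effect (ATE), or the difference between the values of two policies, is a main purpose of adaptive experiments. Standard estimators divide each outcome by the probability of the chosen action in that period, so they require randomization in every period. Kato (2021) proposed dividing by the time average of the logging policy. The individual policies may then oscillate or be deterministic, provided that their average converges.

This approach needs a time-invariant outcome distribution, because an action that is missing in one period is represented by observations from other periods. In practice, baseline outcomes move with seasons, standards of care, and earlier treatments. Such trends are a principal objection to response-adaptive trials (Proschan and Evans, 2020; Robertson et al., 2023). The usual remedy is to compare only actions that were randomized concurrently, which gives up what averaging had gained.

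We ask whether a fluctuating, possibly deterministic, adaptive policy supports $\sqrt T$ inference under an unknown trend. We study a bounded additive trend shared by all actions and covariates, with i.i.d. covariates and recorded policies. The outcome regression is any bounded measurable function.

Call a stretch of periods *connected* if within-period comparisons link all action–covariate pairs, with a spectral gap $\lambda$. For a design fixed in advance, with a known covariate distribution, one connected stretch suffices. For an adaptive design, the number $m$ of successive connected stretches matters. For fixed $\lambda$, we prove the following.

1. **Rate.** The root mean squared error is at most of order $T^{-1/2}+e^{-\lambda m/32}$ (Theorem 1). For two actions and $\lambda\le 1/16$, the worst-case error is at least of order $T^{-1/2}+e^{-12\lambda m}$ (Theorem 3). Thus a guarantee of consistency requires $m\to\infty$, and the $\sqrt T$ rate begins at $m\asymp\log T$.
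2. **Efficiency.** Under convergence of time averages and homoscedastic noise, we obtain the efficiency bound. It depends on the second time-averaged moment of the policy as well as on the average policy. With consistent nuisance estimators and growing windows, it is attained when $m/\log T\to\infty$ (Theorem 2). It cannot always be attained when $m=O(\log T)$ (Theorem 4).

The exponential term is caused by the combination of adaptivity and trend. A learning algorithm may have found a signal, or it may have memorized noise. Later outcomes would normally reveal which, but a trend can cancel that evidence.

**Organization of this paper.** Section 2 gives the model. Section 3 explains the role of connectivity and reviews earlier work. Section 4 presents the estimators, and Section 5 presents the lower bounds. Section 6 discusses the scope of the results. The appendices contain the remaining proofs.

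## 2. Problem Setting

### 2.1 Data-Generating Process

In period $t=1,\dots,T$, we observe a covariate $X_t\in\mathcal X$, an action $A_t$ from a set $\mathcal A$ of size $K\ge2$, and an outcome $Y_t$. Write $Z_t=(A_t,X_t)$. The $\sigma$-field $\mathcal F_{t-1}$ contains everything determined before $X_t$ arrives, including any side information used by the experimenter.

The covariate $X_t$ is independent of $\mathcal F_{t-1}$ and has an unknown distribution $p$. Given $\mathcal F_{t-1}$ and $X_t$, the action is drawn from an $\mathcal F_{t-1}$-measurable *logging policy* $\pi_t(\cdot\mid X_t)$, which may take the values $0$ and $1$. The outcome is
$$
Y_t=f^*(Z_t)+h_t+\varepsilon_t,\qquad \mathbb E[\varepsilon_t\mid\mathcal F_{t-1},Z_t]=0, \tag{1}
$$
where the *trend* $h_t$ is any $\mathcal F_{t-1}$-measurable number. The distribution of $\varepsilon_t$ may change with $t$. The analyst can evaluate each realized policy $\pi_t$ at any covariate.

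A constant can be moved between $f^*$ and $h_t$, so we normalize $\sum_a\mathbb E[f^*(a,X)]=0$.

**Assumption 1.** $|f^*|\le B$ and $\mathbb E[Y_t^2\mid\mathcal F_{t-1},Z_t]\le B^2$ for all $t$.

This implies $|h_t|\le2B$.

### 2.2 Parameter of Interest

For a known bounded *evaluation weight* $\pi^{\mathrm e}$, we estimate
$$
R=\mathbb E[q^*(X)],\qquad q^*(x)=\sum_a\pi^{\mathrm e}(a\mid x)f^*(a,x).
$$
We call $\pi^{\mathrm e}$ a *contrast* if $\sum_a\pi^{\mathrm e}(a\mid x)=0$ for all $x$. In that case $R$ does not depend on the normalization. A difference of two policies is a contrast. The ATE corresponds to $\mathcal A=\{-1,1\}$ and $\pi^{\mathrm e}(a\mid x)=a$.

**Notations.** For functions on $\mathcal A\times\mathcal X$, let $\langle u,w\rangle=\sum_a\int u(a,x)w(a,x)\,p(dx)$, with norm $\|\cdot\|$. Let $\|w\|_0=\min_{c\in\mathbb R}\|w-c\|$. Thus $R=\langle\pi^{\mathrm e},f^*\rangle$, $\langle1,f^*\rangle=0$, and $\|\pi_t\|\le1$.

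## 3. Preliminaries of Estimation under a Time Trend

### 3.1 Weighting by the Average Logging Policy

Suppose that the average policy converges to $\bar\alpha$. The adaptive doubly robust (ADR) estimator of Kato (2021) weights residuals by an estimate of $\pi^{\mathrm e}/\bar\alpha$. With no trend and noise variance $\sigma^2$, its asymptotic variance under that paper's conditions is
$$
\Psi(\bar\alpha)=\operatorname{Var}(q^*(X))+\sigma^2\langle\pi^{\mathrm e},\pi^{\mathrm e}/\bar\alpha\rangle .
$$
Under (1), even with $f^*$ and $\bar\alpha$ known, its error contains the term $T^{-1}\sum_th_t\langle\pi_t,\pi^{\mathrm e}/\bar\alpha\rangle$. For a fluctuating policy this term can be of constant order.

### 3.2 Estimation from a Non-adaptive Design

A weight removes $h_t$ if its conditional mean in period $t$ is zero. This leads to the operator
$$
C_tw=\pi_t\cdot\big(w-\langle\pi_t,w\rangle\big).
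$$
It is self-adjoint, $C_t1=0$, and $0\le\langle w,C_tw\rangle=\operatorname{Var}(w(Z_t)\mid\mathcal F_{t-1})\le\|w\|_0^2$. For any bounded $\mathcal F_{t-1}$-measurable $w$,
$$
\mathbb E\big[(w(Z_t)-\langle\pi_t,w\rangle)Y_t\mid\mathcal F_{t-1}\big]=\langle C_tw,f^*\rangle. \tag{2}
$$

Suppose that $p$ is known, the policies are fixed in advance, and $\bar C=T^{-1}\sum_tC_t$ satisfies $\langle w,\bar Cw\rangle\ge\lambda\|w\|_0^2$. For a contrast, solve $\bar Cw=\pi^{\mathrm e}$. By (2), the estimator $T^{-1}\sum_t(w(Z_t)-\langle\pi_t,w\rangle)Y_t$ is unbiased, with variance at most $B^2\|\pi^{\mathrm e}\|^2/(\lambda T)$.

In an adaptive experiment, this $w$ depends on the outcomes that it multiplies, and the argument fails.

### 3.3 Connected Windows

Let $T=m\ell$ and $I_j=\{(j-1)\ell+1,\dots,j\ell\}$. Call a bounded random function *$j$-admissible* if it is $\mathcal F_{(j-1)\ell}$-measurable.

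**Assumption 2.** For a known $\lambda\in(0,1/2]$ with $\ell\ge2/\lambda$, every $j\le m$, and every $j$-admissible $w$,
$$
\frac1\ell\sum_{t\in I_j}\mathbb E\langle w,C_tw\rangle\ \ge\ \lambda\,\mathbb E\|w\|_0^2 .
$$

It is enough that the inequality hold on every history, without expectations. For instance, it holds if $\pi_t\ge\lambda$. It does not require randomization.

**Example 1.** Let $\mathcal A=\{-1,1\}$, and let $d,d':\mathcal X\to\{-1,1\}$ be deterministic rules. Suppose that a window plays $d,-d,d',-d'$ for a quarter of its length each. Write $w(a,x)=u(x)+av(x)$, so that $\|w\|_0^2=2(\operatorname{Var}u+\mathbb Ev^2)$. Here all moments are taken over $X\sim p$. Averaging $\langle w,C_tw\rangle$ over the pair $d,-d$ gives
$$
\operatorname{Var}u+\mathbb Ev^2-(\mathbb E[dv])^2. \tag{3}
$$
Moreover, $(\mathbb E[dv])^2+(\mathbb E[d'v])^2\le(1+|\mathbb E[dd']|)\,\mathbb Ev^2$. Hence the window has gap at least $(1-|\mathbb E[dd']|)/4$.

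**Remark 1.** Assumption 2 also follows from slow convergence of the averages. Suppose that $\max_{t\le T}\|\sum_{s\le t}(C_s-C)\|_{\mathrm{op}}\le\epsilon T$ almost surely, where $\langle w,Cw\rangle\ge2\lambda\|w\|_0^2$. Then the inequality in Assumption 2 holds whenever $m\le\lambda/(2\epsilon)$. The condition $m/\log T\to\infty$ therefore corresponds to $\epsilon=o(1/\log T)$.

### 3.4 Related Work

Strehl et al. (2010) observed that a changing deterministic policy can act as a randomized one. For adaptive experiments, Kato (2021) obtained asymptotic normality under convergence of the average policy and product-rate conditions. Efficiency theory based on the average design was developed further by Armstrong (2022), Zhang and van der Laan (2025), Li and Simchi-Levi (2026), and Shen et al. (2026). This literature works with a time-invariant outcome distribution.

Methods that tolerate arbitrary trends include action centering (Greenewald et al., 2017; Krishnamurthy et al., 2018), batched least squares (Zhang et al., 2020), and martingale or design-based inference (Waudby-Smith et al., 2024; Li and Zhao, 2026). They rely on randomization within a period or batch. Period adjustment in platform trials (Bofill Roig et al., 2022) uses finite-dimensional regression. For finitely many cells, $\bar C$ is the information matrix of an incomplete block design, where connectivity is a classical notion (Bailey and Cameron, 2009).

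Our estimator adapts the idea of removing bias with recursively chosen predictable weights, due to Deshpande et al. (2018) and developed by Khamaru et al. (2021) for linear regression. Here the regression is infinite-dimensional, each observation has its own nuisance parameter, and $C_t$ depends on the unknown $p$. Dimension-dependent costs of adaptivity in linear models appear in Khamaru et al. (2021) and Lin et al. (2023). Our lower bound uses the interpolation property of random polynomials that underlies Shamir's (1979) secret sharing. To our knowledge, the exponential term and the logarithmic threshold are new.

## 4. Feedback-Weighted Estimators

### 4.1 Construction

We first need an estimate of $\langle\pi_t,w\rangle$. Earlier covariates are unsuitable, because $\pi_t$ may have been fitted to them. We use the later covariates in the same window. Let $I_j^-=I_j\setminus\{j\ell\}$. For $t\in I_j^-$, put $n_t=j\ell-t$ and
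$$
\hat c_t[w]=\frac1{n_t}\sum_{s=t+1}^{j\ell}\sum_a\pi_t(a\mid X_s)w(a,X_s),\qquad
\hat L_jw=\frac1\ell\sum_{t\in I_j^-}\pi_t\cdot(w-\hat c_t[w]).
$$

For an integer $0\le J\le m$, define the gains
$$
\kappa_j=(J+1-j)_++\frac{32}{\lambda},\qquad \eta_j=\frac{8}{\lambda\kappa_j}\le\frac14 .
$$
Given numbers $\beta_j$ and a pilot weight $\hat w$, set
$$
e_1=\Big(1-\sum_{j=1}^m\beta_j\Big)\pi^{\mathrm e},\qquad
w_j=\eta_je_j+\beta_j\hat w,\qquad
e_{j+1}=e_j+\beta_j\pi^{\mathrm e}-\hat L_jw_j. \tag{4}
$$
The function $e_j$ records the part of the evaluation weight that is due but has not yet been represented.

Given $\hat f$ and $\hat h_t$, let $\tilde Y_t=Y_t-\hat f(Z_t)-\hat h_t$ and $\hat q(x)=\sum_a\pi^{\mathrm e}(a\mid x)\hat f(a,x)$. The estimator is
$$
\hat R=\frac1T\sum_{t=1}^T\hat q(X_t)+\frac1\ell\sum_{j=1}^m\sum_{t\in I_j^-}\big(w_j(Z_t)-\hat c_t[w_j]\big)\tilde Y_t .
$$
It does not use $p$, and it evaluates functions only at observed covariates. We study two versions.

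- The *feedback-weighted* (FW) estimator takes $J=\lfloor m/2\rfloor$ and sets $\beta_j,\hat w,\hat f,\hat h_t$ to zero.
- The *augmented* (AFW) estimator, for a contrast, takes $J=m-\lceil8\lambda^{-1}\log T\rceil$ and $\beta_j=\mathbb 1[j\le J]/J$. Its nuisance estimators are described in Assumption 4.

### 4.2 Finite-Sample Error of the FW Estimator

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
\Big(\mathbb E\big(\hat R^{\mathrm{FW}}-R\big)^2\Big)^{1/2}\le B\|\pi^{\mathrm e}\|\left(\frac{29}{\sqrt{\lambda T}}+\sqrt K\,e^{-\lambda m/32}\right).
$$

Chebyshev's inequality turns this bound into a finite-sample confidence interval that is valid for every trend allowed by Assumption 1.

We decompose the error for both versions at once. Let $\Delta$ be the projection of $f^*-\hat f$ onto the orthogonal complement of the constants. Then $\tilde Y_t=\Delta(Z_t)+\gamma_t+\varepsilon_t$ for an $\mathcal F_{t-1}$-measurable $\gamma_t$. In both versions, $\langle\pi^{\mathrm e},\Delta\rangle=\langle\pi^{\mathrm e},f^*-\hat f\rangle$. Define
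$$
D_j[w]=\frac1\ell\sum_{t\in I_j^-}\big(w(Z_t)-\hat c_t[w]\big)\tilde Y_t-\langle\hat L_jw,\Delta\rangle .
$$
By (4), $\sum_j\hat L_jw_j=\pi^{\mathrm e}-e_{m+1}$. Therefore
$$
\hat R-R=\frac1T\sum_{t}\big(\hat q(X_t)-\langle\pi^{\mathrm e},\hat f\rangle\big)+\sum_{j}D_j[w_j]-\langle e_{m+1},\Delta\rangle. \tag{5}
$$

Let $L_j=\ell^{-1}\sum_{t\in I_j^-}C_t$ and $\mathcal E_j(w)=\mathbb E\langle w,L_jw\rangle$. Omitting one period lowers the gap by at most $1/\ell\le\lambda/2$. Thus, for $j$-admissible $w$,
$$
\tfrac\lambda2\,\mathbb E\|w\|_0^2\le\mathcal E_j(w)\le\mathbb E\|w\|_0^2. \tag{6}
$$
The next two lemmas control the last two terms of (5). They are proved in Appendix B.

**Lemma 1.** *Suppose that $|\Delta|\le\tilde B$ and $\mathbb E[\tilde Y_t^2\mid\mathcal F_{t-1},Z_t]\le\tilde B^2$. For $j$-admissible $w$, we have $\mathbb E[D_j[w]\mid\mathcal F_{(j-1)\ell}]=0$ and $\mathbb ED_j[w]^2\le25\tilde B^2\mathcal E_j(w)/\ell$.*

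**Lemma 2.** *For $j$-admissible $w$ and $0\le\eta\le1/4$,*
$$
\mathbb E\|(\hat L_j-L_j)w\|^2\le\frac4\ell\mathcal E_j(w),\qquad
\mathbb E\|\hat L_jw\|^2\le4\mathcal E_j(w),\qquad
\mathbb E\|w-\eta\hat L_jw\|_0^2\le\mathbb E\|w\|_0^2-\eta\,\mathcal E_j(w).
$$

Since $1-\eta_j\lambda/2=1-4/\kappa_j\le(1-2/\kappa_j)^2$, Lemma 2 and (6) give
$$
\big(\mathbb E\|w-\eta_j\hat L_jw\|_0^2\big)^{1/2}\le(1-2/\kappa_j)\big(\mathbb E\|w\|_0^2\big)^{1/2}. \tag{7}
$$
The functions $e_j$ and $w_j$ are $j$-admissible. From now on, write $x_j=(\mathbb E\|e_j\|_0^2)^{1/2}$.

*Proof of Theorem 1.* Here $\Delta=f^*$ and $e_{j+1}=e_j-\eta_j\hat L_je_j$.

For $j\le J$ we have $\kappa_{j+1}=\kappa_j-1$, so (7) gives $x_j\le x_1\kappa_j/\kappa_1$ for $j\le J+1$. For $j>J$, it gives $x_{j+1}\le(1-\lambda/16)x_j$. Hence $x_{m+1}\le x_1e^{-\lambda m/32}$. The last term of (5) therefore has root mean square at most $\sqrt KBx_1e^{-\lambda m/32}$.

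By Lemma 2, $\mathcal E_j(w_j)=\eta_j^2\mathcal E_j(e_j)\le\eta_j(x_j^2-x_{j+1}^2)$. Also, $0\le\eta_j-\eta_{j-1}\le8/(\lambda\kappa_j^2)$, and this difference vanishes for $j>J+1$. Summation by parts yields
$$
\sum_j\mathcal E_j(w_j)\le\eta_1x_1^2+\sum_{j=2}^{J+1}(\eta_j-\eta_{j-1})x_j^2
\le\frac{8x_1^2}{\lambda}\Big(\frac1{\kappa_1}+\frac J{\kappa_1^2}\Big)\le\frac{32x_1^2}{\lambda m},
$$
where we used $\kappa_1\ge\max(J,m/2)$. By Lemma 1, the $D_j[w_j]$ are orthogonal, and $\mathbb E(\sum_jD_j[w_j])^2\le800B^2x_1^2/(\lambda T)$. Since $x_1\le\|\pi^{\mathrm e}\|$, the claim follows from (5). ∎

### 4.3 Asymptotic Normality and Efficiency of the AFW Estimator

In asymptotic statements, $K,p,\pi^{\mathrm e},B,\lambda$ and the limits below are fixed. Everything else may depend on $T$.

**Assumption 3.** There are non-random functions $\bar\alpha(z)$ and $\Gamma(z,z')$ such that, for every $u\in(0,1]$ and $n=\lfloor uT\rfloor$,
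$$
\frac1n\sum_{t\le n}\pi_t(z)\to\bar\alpha(z),\qquad \frac1n\sum_{t\le n}\pi_t(z)\pi_t(z')\to\Gamma(z,z')
$$
in $L^2$ norm, in probability.

The first condition is convergence of the average policy, with no rate. The second records which action–covariate pairs are available in the same period.

Regard $\Gamma$ as an integral operator, and put $Cw=\bar\alpha w-\Gamma w$. Appendix C shows that, for a contrast, the equation
$$
\bar\alpha\,w^*-\Gamma w^*=\pi^{\mathrm e},\qquad\langle1,w^*\rangle=0
$$
has a unique solution, and that it is bounded. This $w^*$ replaces the usual weight $\pi^{\mathrm e}/\bar\alpha$.

**Assumption 4.** The functions $\hat f,\hat w$ are $\mathcal F_0$-measurable, $\hat h_t$ is $\mathcal F_{t-1}$-measurable, and all three are uniformly bounded. In probability,
$$
\|\hat f-f^*\|\to0,\qquad\|\hat w-w^*\|\to0,\qquad\frac1T\sum_t(\hat h_t-h_t)^2\to0 .
$$

As in the modified ADR estimator of Kato (2021), we freeze the regression after a short pilot. Appendix E constructs all three estimators, without smoothness, when $f^*$ is fixed and the total variation of the trend has a known sublinear bound.

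**Theorem 2.** *Let $\pi^{\mathrm e}$ be a nonzero contrast. Suppose that Assumptions 1–4 hold, $\ell\to\infty$, and $m/\log T\to\infty$.*

*(a) With $\varphi_t=q^*(X_t)-R+(w^*(Z_t)-\langle\pi_t,w^*\rangle)\varepsilon_t$,*
$$
\sqrt T\big(\hat R^{\mathrm{AFW}}-R\big)=\frac1{\sqrt T}\sum_{t=1}^T\varphi_t+o_p(1).
$$

*(b) Suppose also that, given $(\mathcal F_{t-1},Z_t)$, the noise has uniformly bounded fourth moment and variance $\sigma^2+o(1)$ uniformly, where $\sigma>0$. Then*
$$
\sqrt{T/V}\,\big(\hat R^{\mathrm{AFW}}-R\big)\xrightarrow{d}\mathcal N(0,1),\qquad V=\operatorname{Var}(q^*(X))+\sigma^2\langle\pi^{\mathrm e},w^*\rangle .
$$
*The same holds with $V$ replaced by*
$$
\hat V=\frac1T\sum_t\big(\hat q(X_t)-\hat R^{\mathrm{AFW}}\big)^2+\Big(\frac1T\sum_t\tilde Y_t^2\Big)\frac1T\sum_{t,a}\pi^{\mathrm e}(a\mid X_t)\hat w(a,X_t).
$$

*(c) If $f^*$ is fixed and the noise is conditionally $\mathcal N(0,\sigma^2)$, then every estimator has local asymptotic minimax squared error at least $V$. The local alternatives perturb $p$, $f^*$, and the history-dependent trend by $O(T^{-1/2})$.*

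The main step is to show that the feedback removes the bias while adding no variance in the limit.

**Lemma 3.** *Under the conditions of Theorem 2(a), $m\sum_j\eta_j^2x_j^2\to0$ and $x_{m+1}=o(T^{-1/2})$.*

Lemma 3 and Theorem 2 are proved in Appendix C.

**Remark 2 (Cost of the trend).** Let $w_0=\pi^{\mathrm e}/\bar\alpha$. Expanding $\langle w^*-w_0,C(w^*-w_0)\rangle\ge0$ gives
$$
V\ge\Psi(\bar\alpha)+\sigma^2\langle w_0,\Gamma w_0\rangle,\qquad \langle w_0,\Gamma w_0\rangle=\operatorname{plim}\frac1T\sum_t\langle\pi_t,w_0\rangle^2 .
$$
If this limit is zero, then $\Gamma w_0=0$, so $Cw_0=\pi^{\mathrm e}$ and $V=\Psi(\bar\alpha)$. Robustness to trends is therefore free exactly when the ADR weights are asymptotically centered within periods. This is the case whenever the policy itself converges.

## 5. Lower Bounds

In this section, $R$ is the ATE, $p$ is uniform on $[0,1]$, $\lambda\le1/16$, $\ell\ge2/\lambda$, and $4$ divides $\ell$. The estimator may know both $p$ and the logging algorithm. An *environment* is a specification of the outcome distributions satisfying (1), with $|Y_t|\le1$ and $|f^*|\le1$. The environments in our proofs have non-random trends, and their potential outcomes are independent across periods.

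### 5.1 The Minimax Rate

**Theorem 3.** *(a) For every $\delta\in(0,1/4]$, there is a deterministic adaptive algorithm with the following properties. On every history, it satisfies Assumption 2, and its average policy over each window is exactly $1/2$. For every estimator $\tilde R$, some environment with $|f^*|,|h_t|\le\delta$ has*
$$
\mathbb P\Big(|\tilde R-R|\ge\tfrac\delta2e^{-12\lambda m}\Big)\ge0.4 .
$$

*(b) There is a non-adaptive design satisfying Assumption 2 such that, for every $\tilde R$, some environment has $\mathbb P\big(|\tilde R-R|\ge1/(4\sqrt{\lambda T})\big)\ge0.3$.*

Let $\mathfrak R$ be the minimax root mean squared error over environments, for the worst algorithm that satisfies Assumption 2 on every history. Theorems 1 and 3 give
$$
\frac1{26}\Big(\frac1{\sqrt{\lambda T}}+e^{-12\lambda m}\Big)\ \le\ \mathfrak R\ \le\ 42\Big(\frac1{\sqrt{\lambda T}}+e^{-\lambda m/32}\Big).
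$$

Neither difficulty alone produces the exponential term in part (a). Without a trend, $2T^{-1}\sum_tA_tY_t$ is unbiased with variance $O(1/T)$ under that algorithm. Without adaptivity, Section 3.2 applies even when $m=1$.

### 5.2 The Threshold for Efficiency

**Theorem 4.** *Fix $\lambda$, and let $m,\ell\to\infty$ with $m=O(\log T)$. There are algorithms satisfying Assumptions 2 and 3 on every history, with $\bar\alpha\equiv1/2$ and $\Gamma\equiv1/4$, for which the following holds. No estimator satisfies $\sqrt T(\tilde R-R)\xrightarrow d\mathcal N(0,1)$ along all sequences of environments with $|f^*|,|h_t|\le T^{-1/3}$ and conditional noise variance $1/4+o(1)$ uniformly.*

For these environments, Assumption 4 holds with $\hat f=0$, $\hat h_t=0$, and $\hat w(a,x)=w^*(a,x)=2a$. Moreover, $V\to1$. Every hypothesis of Theorem 2(b) is satisfied except $m/\log T\to\infty$, so that condition cannot be weakened. The algorithms also satisfy the operator-norm condition of Remark 1 with $\epsilon=1/(\lambda m)$.

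*Sketch of proof.* Each outcome carries a few symbols. The algorithm fits a polynomial through the symbols seen so far, with exactly as many coefficients as observations, and uses it to revise its decision rule.

Under the null hypothesis, the symbols are noise. Under the alternative, they are values of true polynomials that determine $f^*$. The data cannot separate these cases, because any symbols fit a polynomial of that degree. Under the alternative, each new rule does earn a higher mean outcome, but the trend cancels the gain.

Each revision retains a correlation $1-\Theta(\lambda)$ with the previous rule. After $m$ revisions, an ATE of size $e^{-\Theta(\lambda m)}$ remains hidden. For Theorem 4, we use this construction only in the last $O(\log T)$ windows, which makes a fixed fraction of the sample uninformative. Appendix D gives the full proofs.

## 6. Discussion

**Recorded policies.** Unlike the ADR estimator, our estimators use the logging policies. Some such information is necessary. Let $b_t$ be unrecorded fair signs, and take $\pi_t(1\mid x)=1/2+b_t/4$, $h_t=b_t/2$, $f^*=0$, and $Y_t\in\{-1,1\}$. The triples $(X_t,A_t,Y_t)$ have the same distribution as under uniform randomization with no trend and $f^*(a,x)=a/4$. Both experiments satisfy Assumption 2 with $\lambda=1/4$.

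**Covariate-specific trends.** Theorem 1 extends to arbitrary bounded trends $h_t(x)$. Replace both $\langle\pi_t,w\rangle$ and $\hat c_t[w]$ by the known function $\sum_a\pi_t(a\mid x)w(a,x)$. Let $\|w\|_0$ be the distance to the functions of $x$ alone, and normalize $\sum_af^*(a,x)=0$. The proofs are unchanged, except that the centering errors vanish. Assumption 2 then requires some randomization, although a given pair of actions need never be randomized concurrently.

**Limitations.** We do not cover drift in the covariate distribution or in the treatment effect. Efficiency is proved only for homoscedastic noise, and the constants in the two exponents do not match. The lower bounds use a specially constructed algorithm and time-varying noise distributions. A particular algorithm with simple policies may need fewer windows.

## 7. Conclusion

With i.i.d. covariates and recorded policies, an arbitrary bounded common additive trend does not force an experiment to randomize. It is enough that the design become connected repeatedly. For a fixed gap and the worst adaptive algorithm, the $\sqrt T$ rate requires of order $\log T$ repetitions. Under the further conditions of Theorem 2(b), the efficiency bound can be guaranteed exactly when the number of repetitions grows faster than $\log T$.

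## Appendix A. Preliminaries

**Proposition 1** (adjoint form of Hardy's inequality; Hardy et al., 1952, Theorem 326). *For $a_n\ge0$, $\sum_{i\ge1}(\sum_{n\ge i}a_n/n)^2\le4\sum_{n\ge1}a_n^2$.*

**Proposition 2** (martingale CLT; Hall and Heyde, 1980, Corollary 3.1). *Suppose that a martingale difference array $\xi_{T,t}$ has uniformly bounded fourth moments and $T^{-1}\sum_t\mathbb E[\xi_{T,t}^2\mid\mathcal F_{t-1}]\to1$ in probability. Then $T^{-1/2}\sum_t\xi_{T,t}\xrightarrow d\mathcal N(0,1)$.*

**Proposition 3** (local asymptotic minimax theorem; van der Vaart and Wellner, 1996, Theorem 3.11.5). *Suppose that, under $P_{T,0}$ and for each $\theta\in\mathbb R$,*
$$
\log(dP_{T,\theta}/dP_{T,0})=\theta S_T-\theta^2V/2+o_p(1),\qquad S_T\xrightarrow d\mathcal N(0,V),
$$
*and that $\sqrt T(R_{T,\theta}-R_{T,0})\to\theta V$. Then every estimator satisfies*
$$
\sup_{b>0}\liminf_{T\to\infty}\sup_{|\theta|\le b}T\,\mathbb E_\theta(\tilde R-R_{T,\theta})^2\ge V.
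$$

## Appendix B. Proofs of Lemmas 1 and 2

Fix a $j$-admissible $w$. Write $c_t=\langle\pi_t,w\rangle$ and $\hat c_t=\hat c_t[w]$. Sums over $t$ run over $I_j^-$.

### Step 1: The centering error

Let $\xi_t$ be square-integrable and $\mathcal F_t$-measurable, with values in a Hilbert space. We claim that $S=\sum_t(\hat c_t-c_t)\xi_t$ has conditional mean zero given $\mathcal F_{(j-1)\ell}$, and that
$$
\mathbb E|S|^2\le4\sum_t\mathbb E\big[|\xi_t|^2\langle w,C_tw\rangle\big]. \tag{8}
$$
If also $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$, we claim that
$$
\mathbb E|S|^2\le\sum_tn_t^{-1}\,\mathbb E\big[|\xi_t|^2\langle w,C_tw\rangle\big]. \tag{9}
$$

Put $g_t(x)=\sum_a\pi_t(a\mid x)w(a,x)-c_t$. This function is $\mathcal F_{t-1}$-measurable and has $p$-mean zero. By Jensen's inequality, $\int g_t^2\,dp\le\langle w,C_tw\rangle$. Exchanging the order of summation gives
$$
S=\sum_{s\in I_j}G_s(X_s),\qquad G_s=\sum_{t<s}g_t\xi_t/n_t .
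$$
Each $G_s$ is $\mathcal F_{s-1}$-measurable with $p$-mean zero. Thus $S$ is a sum of martingale differences, and $\mathbb E|S|^2=\sum_s\mathbb E\int|G_s|^2dp$.

The $L^2(p)$ norm of $G_s$ is at most $\sum_{t<s}|\xi_t|\langle w,C_tw\rangle^{1/2}/n_t$. Since $t<s$ means $n_t\ge j\ell-s+1$, Proposition 1 gives (8).

Under the extra condition, the summands of $G_s$ are orthogonal. Each $t$ occurs for exactly $n_t$ values of $s$, which gives (9).

### Step 2: Proof of Lemma 1

Rearranging the definition of $D_j$ gives
$$
\ell D_j[w]=\sum_t\Big\{(w(Z_t)-c_t)\tilde Y_t-\langle C_tw,\Delta\rangle\Big\}-\sum_t(\hat c_t-c_t)\big(\tilde Y_t-\langle\pi_t,\Delta\rangle\big). \tag{10}
$$
As in (2), the first sum consists of martingale differences. Its second moment is at most $\tilde B^2\ell\,\mathcal E_j(w)$.

In the second sum, $\xi_t=\tilde Y_t-\langle\pi_t,\Delta\rangle$ satisfies $\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\le4\tilde B^2$. By Step 1, this sum has conditional mean zero and second moment at most $16\tilde B^2\ell\,\mathcal E_j(w)$. Minkowski's inequality completes the proof. ∎

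### Step 3: Proof of Lemma 2

We have $(L_j-\hat L_j)w=\ell^{-1}\sum_t(\hat c_t-c_t)\pi_t$. Applying (8) with $\xi_t=\pi_t$ proves the first bound.

The operator $L_j$ is positive with norm at most one, so $\|L_jw\|^2\le\langle w,L_jw\rangle$. Since $\ell\ge4$, the second bound follows from the first.

Let $w^\circ=w-\langle1,w\rangle/K$. By Step 1 and $L_j1=0$, we have $\mathbb E\langle w^\circ,\hat L_jw\rangle=\mathcal E_j(w)$. Hence
$$
\mathbb E\|w-\eta\hat L_jw\|_0^2\le\mathbb E\|w^\circ-\eta\hat L_jw\|^2\le\mathbb E\|w\|_0^2-2\eta\,\mathcal E_j(w)+4\eta^2\mathcal E_j(w).
$$
The third bound follows because $\eta\le1/4$. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 2

Throughout, $J/m\to1$. By boundedness, the limits in Assumptions 3 and 4 also hold in mean square.

### Step 1: The weight $w^*$

Let $w$ be bounded and non-random. Assumption 3 gives $\mathbb E\|T^{-1}\sum_{s\le uT}(C_s-C)w\|^2\to0$ for each $u$. The summands are bounded in norm, so a finite grid of values of $u$ yields
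$$
\max_{t\le T}\mathbb E\Big\|\frac1T\sum_{s\le t}(C_s-C)w\Big\|^2\to0. \tag{11}
$$
Thus $C$ is self-adjoint and $C1=0$. With Assumption 2 and the density of bounded functions, (11) also gives $\lambda\|w\|_0^2\le\langle w,Cw\rangle\le\|w\|_0^2$ for all $w$. Hence $w^*$ exists uniquely, and $\|w^*\|\le\|\pi^{\mathrm e}\|/\lambda$.

The kernel $\Gamma$ is positive semidefinite and takes values in $[0,1]$. Taking $w=\mathbb 1_{\{a\}\times S}$ gives
$$
\int_S\bar\alpha(a\mid x)\,p(dx)\ge\langle w,Cw\rangle\ge\lambda p(S)/2 .
$$
So $\bar\alpha\ge\lambda/2$ almost everywhere. From $w^*=(\pi^{\mathrm e}+\Gamma w^*)/\bar\alpha$, we obtain
$$
|w^*|\le M_0:=\frac2\lambda\Big(\sup|\pi^{\mathrm e}|+\frac{\sqrt K\|\pi^{\mathrm e}\|}\lambda\Big).
$$

### Step 2: Proof of Lemma 3

Let $\nu_j=\pi^{\mathrm e}-\hat L_j\hat w$. By Lemma 2, $\mathbb E\|\nu_j\|^2\le M^2$ for a constant $M$. The recursion (4) becomes
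$$
e_1=0,\qquad e_{j+1}=e_j-\eta_j\hat L_je_j+\beta_j\nu_j. \tag{12}
$$
By (7), $x_{j+1}\le(1-2/\kappa_j)x_j+M\beta_j$. Induction gives
$$
x_j\le M\kappa_j/J,\qquad\text{that is,}\qquad\eta_jx_j\le\frac{8M}{\lambda J}\qquad(j\le J+1). \tag{13}
$$
For $j>J$, we have $x_{j+1}\le(1-\lambda/16)x_j$. By the choice of $J$,
$$
x_{m+1}\le T^{-1/2}x_{J+1}=o(T^{-1/2}),\qquad m\sum_{j>J}\eta_j^2x_j^2=O(m/J^2)\to0 .
$$

It remains to treat $j\le J$. Since $\pi^{\mathrm e}=Cw^*$,
$$
\nu_j=\frac1\ell\sum_{t\in I_j}(C-C_t)w^*+\frac1\ell C_{j\ell}w^*+(L_j-\hat L_j)w^*+\hat L_j(w^*-\hat w).
$$
By Lemma 2, the last three terms tend to zero in mean square, uniformly in $j$. Together with (11), this shows that
$$
a_T:=\max_{j\le J}\Big(\mathbb E\Big\|\frac1J\sum_{i\le j}\nu_i\Big\|^2\Big)^{1/2}\to0 .
$$
Summing (12) and using Lemma 2 gives $x_j\le a_T+2\sum_{i<j}\eta_ix_i$.

Fix $\epsilon\in(0,1)$. For $j\le(1-\epsilon)J$, we have $\eta_j\le8/(\lambda\epsilon J)$. The discrete Gronwall inequality then gives $x_j\le a_Te^{16/(\lambda\epsilon)}$. These indices contribute $o(1)$ to $m\sum_j\eta_j^2x_j^2$.

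By (13), the remaining indices $j\le J$ contribute at most $m(\epsilon J+1)\{8M/(\lambda J)\}^2$. This tends to $64M^2\epsilon/\lambda^2$. Letting $\epsilon\downarrow0$ completes the proof. ∎

### Step 3: Proof of Theorem 2(a)

Consider (5). Its last term is $o_p(T^{-1/2})$ by Lemma 3. Conditioning on $\mathcal F_0$ shows that its first term is $T^{-1}\sum_t(q^*(X_t)-R)+o_p(T^{-1/2})$.

For the middle term, write $w_j=\beta_jw^*+\tilde w_j$, where $\tilde w_j=\beta_j(\hat w-w^*)+\eta_je_j$. The map $D_j$ is linear. By Lemmas 1 and 3,
$$
T\,\mathbb E\Big(\sum_jD_j[\tilde w_j]\Big)^2\le50\tilde B^2\Big(\frac mJ\mathbb E\|\hat w-w^*\|^2+m\sum_j\eta_j^2x_j^2\Big)\to0 .
$$

It remains to expand $J^{-1}\sum_{j\le J}D_j[w^*]$. Substitute $\tilde Y_t=\varepsilon_t+\Delta(Z_t)+\gamma_t$ into (10), and sum over windows. By Assumption 4, $\mathbb E\|\Delta\|^2\to0$ and $\sum_t\mathbb E\gamma_t^2=o(T)$. There are three remainders, each orthogonal across windows.

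- In the first sum of (10), the part involving $\Delta(Z_t)+\gamma_t$ is a martingale with second moment $o(T)$, because $w^*$ is bounded.
- In the second sum, the part with $\xi_t=\gamma_t$ has second moment $o(T)$, by (8).
- The part with $\xi_t=\varepsilon_t+\Delta(Z_t)-\langle\pi_t,\Delta\rangle$ has second moment $O(m\log\ell)=o(T)$, by (9).

What remains is
$$
\frac1{J\ell}\sum_{j\le J}\sum_{t\in I_j^-}\big(w^*(Z_t)-\langle\pi_t,w^*\rangle\big)\varepsilon_t .
$$
This sum omits $o(T)$ martingale differences of bounded variance, and $J\ell/T\to1$. Part (a) follows. ∎

### Step 4: Proof of Theorem 2(b) and (c)

The $\varphi_t$ are martingale differences with conditional variances
$$
\operatorname{Var}(q^*(X))+\sigma^2\langle w^*,C_tw^*\rangle+o(1).
$$
By (11), their average is $V+o_p(1)$. Also, $V\ge\sigma^2\langle w^*,Cw^*\rangle>0$. Proposition 2 gives the normal limit. The laws of large numbers for i.i.d. variables and for martingales give $\hat V-V\to0$ in probability. This proves (b).

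For (c), let $\phi=q^*-R$, and define $P_{T,\theta}$ by
$$
dp_\theta=\Big(1+\frac{\theta\phi}{\sqrt T}\Big)dp,\qquad
f_\theta=f^*+\frac{\theta\sigma^2w^*}{\sqrt T},\qquad
h_{t,\theta}=h_t-\frac{\theta\sigma^2\langle\pi_t,w^*\rangle}{\sqrt T},
$$
leaving the algorithm and the noise law unchanged. This distribution satisfies (1). Renormalizing $f_\theta$ does not affect a contrast.

With $u_t=w^*(Z_t)-\langle\pi_t,w^*\rangle$, the log-likelihood ratio is
$$
\sum_t\Big\{\log\Big(1+\frac{\theta\phi(X_t)}{\sqrt T}\Big)+\frac{\theta u_t\varepsilon_t}{\sqrt T}-\frac{\theta^2\sigma^2u_t^2}{2T}\Big\}
=\frac\theta{\sqrt T}\sum_t\varphi_t-\frac{\theta^2V}2+o_p(1).
$$
Direct integration gives $R_{T,\theta}=R+\theta V/\sqrt T+O(1/T)$. Proposition 3 now applies. ∎

## Appendix D. Proofs of Theorems 3 and 4

We use one construction, with parameters $k\in\{1,\dots,m\}$ and $\delta\in(0,1/4]$.

### Step 1: The algorithm

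Put $\tau=\lambda2^{-m}/m^2$. Choose a prime $Q$ so large that
$$
\frac{T^2}Q+\frac{m^2}{Q\tau^2}\le\frac1T .
$$
Identify a covariate $x$ with $\lfloor Qx\rfloor$ in the field $\mathbb F_Q$. Choose $\chi:\mathbb F_Q\to\{-1,1\}$ with mean $\rho\in[1-8\lambda,1-6\lambda]$. Then $\rho\ge1/2$ and $\rho\ge e^{-12\lambda}$.

*Schedule.* The first $m-k$ windows use uniform randomization. The $j$th of the last $k$ windows plays $d_{j-1},-d_{j-1},d_j,-d_j$, as in Example 1. Here $d_0\equiv1$, and $d_j$ is computed after period $N_j$, the midpoint of that window.

A period that plays $\pm d_i$ has *level* $i$. For such a period, let $b_t$ be the sign played, and let $\theta_t=\rho^{k-i}$. A randomized period has level $0$. For such a period, let $b_t$ be the action, and let $\theta_t=0$. In both cases $A_t=b_td_i(X_t)$. The periods of level below $j$ are exactly $1,\dots,N_j$.

*Symbols.* For a period $t$ of level $i$ and a vector $u=(u_{i+1},\dots,u_k)\in\mathbb F_Q^{k-i}$, define
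$$
\mu_t(u)=\delta\Big(\prod_{j>i}\chi(u_j)-\theta_t\Big).
$$
Choose $\psi_t(u)\in[1/2-1/T,1/2]$ so that the numbers $\mu_t(u)\pm\psi_t(u)$ are all distinct. This is possible because each successive choice excludes only finitely many values. If $b_tY_t=\mu_t(u)\pm\psi_t(u)$, the algorithm reads the symbols $(U_{t,j})_{j>i}=u$. Otherwise, it reads zeros.

*Update.* Given $d_0,\dots,d_{j-1}$, call a polynomial $P$ over $\mathbb F_Q$ of degree below $N_j$ *acceptable* if
$$
\big|\mathbb E_X\big[d_i(X)d_{j-1}(X)\{\chi(P(X))-\rho\}\big]\big|\le\tau\qquad\text{for all }i<j .
$$
Since $N_j\ge2$, a uniformly random such polynomial has pairwise independent uniform values. By Chebyshev's inequality, it is unacceptable with probability at most $m/(Q\tau^2)<1$. In particular, an acceptable polynomial exists.

The algorithm lets $\hat P_j$ be the polynomial of degree below $N_j$ that interpolates $(X_t,U_{t,j})_{t\le N_j}$. If two of these covariates coincide in $\mathbb F_Q$, or if the interpolant is unacceptable, it uses the first acceptable polynomial in a fixed ordering. It then sets $d_j=d_{j-1}\cdot\chi\circ\hat P_j$.

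### Step 2: Properties of the design

On every history, acceptability gives
$$
|\mathbb E_X[d_{j-1}d_j]-\rho|\le\tau,\qquad\big|\mathbb E_X[d_id_j]-\rho^{|i-j|}\big|\le m\tau. \tag{14}
$$
Hence $|\mathbb E_X[d_{j-1}d_j]|\le1-4\lambda$. By Example 1, each deterministic window has gap at least $\lambda$. A randomized window has gap $1/2$. The average policy over every window is $1/2$.

By (14), the Gram matrix of $d_0,\dots,d_k$ has absolute row sums at most
$$
\frac2{1-\rho}+(m+1)m\tau\le\frac1\lambda .
$$
Over a pair of quarters that play $d_j$ and $-d_j$, the average of $\pi_t(a\mid x)\pi_t(a'\mid x')$ is $\{1+aa'd_j(x)d_j(x')\}/4$. Each rule occurs in at most two such pairs, and
$$
m^{-2}\sum_{i,j}(\mathbb E_X[d_id_j])^2\le\frac{m+1}{\lambda m^2}.
$$
An unfinished pair has at most $\ell/2$ periods. Therefore, for fixed $\lambda$ and $m\to\infty$, Assumption 3 holds with $\bar\alpha\equiv1/2$ and $\Gamma\equiv1/4$.

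Finally, for the corresponding $C$, formula (3) gives
$$
\Big|\sum_{s\le t}\langle w,(C_s-C)w\rangle\Big|\le\ell\sum_{j=0}^k(\mathbb E_X[d_jv])^2+\frac\ell2\|w\|^2\le\frac\ell\lambda\|w\|^2 .
$$
This is the condition of Remark 1 with $\epsilon=1/(\lambda m)$.

### Step 3: Two indistinguishable experiments

Let $\omega_t$ be independent fair signs. In the *reference experiment*, the symbol vectors $U_t$ are independent and uniform, and
$$
Y_t=b_t\{\mu_t(U_t)+\omega_t\psi_t(U_t)\}. \tag{15}
$$
The conditional mean of $Y_t$ is zero in deterministic periods and $\delta\rho^kA_t$ in randomized periods.

Next, take $\mathbf P=(P_1,\dots,P_k)$ with $\deg P_j<N_j$, and let $d_j^{\mathbf P}=\prod_{i\le j}\chi\circ P_i$. Define *environment $\mathbf P$* by
$$
Y_t=\underbrace{\delta A_t\,d_k^{\mathbf P}(X_t)}_{f^*(Z_t)}\ \underbrace{-\ \delta b_t\theta_t}_{h_t}\ +\ b_t\omega_t\psi_t\big((P_j(X_t))_{j>i}\big),
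$$
where $i$ is the level of $t$. The trend is non-random, because $\theta_t=0$ in randomized periods. Moreover, $|f^*|,|h_t|\le\delta$ and $|Y_t|\le1$. The ATE is $R_{\mathbf P}=2\delta\,\mathbb E_X[d_k^{\mathbf P}]$.

Whenever $A_t=b_td_i^{\mathbf P}(X_t)$, this outcome equals (15) with $U_{t,j}=P_j(X_t)$.

Now draw the $P_j$ independently and uniformly. Evaluation at $N_j$ distinct points is a bijection from the polynomials of degree below $N_j$ onto $\mathbb F_Q^{N_j}$. Thus, given covariates that are distinct in $\mathbb F_Q$, the values $(P_j(X_t):j\le k,\ t\le N_j)$ are independent and uniform. We may therefore couple the two experiments. Use the same covariates, signs, and randomized actions in both. If the covariates are distinct, set $U_{t,j}=P_j(X_t)$. Otherwise, draw the symbols independently.

Let $G$ be the event that the covariates are distinct and each $P_j$ is acceptable given $d_0^{\mathbf P},\dots,d_{j-1}^{\mathbf P}$. By the choice of $Q$, $\mathbb P(G)\ge1-1/T$.

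On $G$, suppose that the algorithm has used the rules $d_i^{\mathbf P}$, $i<j$, up to period $N_j$. Then the outcomes of the two experiments agree up to that period, and the algorithm reads $P_j(X_t)$ for all $t\le N_j$. It therefore recovers $\hat P_j=P_j$. By induction, the two data sets are identical on $G$. By (14), on $G$ we also have
$$
|R_{\mathbf P}-2\delta\rho^k|\le2\delta m\tau\le\frac{\delta\rho^k}{8m}. \tag{16}
$$

### Step 4: Proof of Theorem 3

(a) Take $k=m$. The algorithm is then deterministic, and the reference experiment is an environment with $f^*=0$, $h_t=0$, and $R=0$.

On $G$, an estimator takes the same value in both experiments, while $R_{\mathbf P}\ge\delta\rho^m\ge\delta e^{-12\lambda m}$. It must err by at least half of this amount in one of them. The two error probabilities, the second averaged over $\mathbf P$, sum to at least $1-1/T\ge0.8$. Hence some environment has error probability at least $0.4$.

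(b) Use Example 1 in every window, with $d\equiv1$ and a fixed $d'$ satisfying $\mathbb P(d'(X)=-1)=2\lambda$. The gap is at least $\lambda$.

Let $Y_t\in\{-1,1\}$ and $\theta=1/(4\sqrt{\lambda T})$. Compare $f^*=h_t=0$ with $f^*(a,x)=\theta a$ and $h_t=-\theta b_t$, where $b_t$ is the sign played. The ATEs differ by $2\theta$.

Under the second environment, the conditional mean of the observed outcome is nonzero only when $\pm d'$ is played and $d'(X_t)=-1$. It then has absolute value $2\theta$. The Kullback–Leibler divergence from the first environment is therefore at most $(T/2)(2\lambda)(2\theta)^2=1/4$. By Pinsker's inequality, the total variation distance is below $0.4$. The two-point testing bound proves the claim. ∎

### Step 5: Proof of Theorem 4

Take
$$
k=\min\{m,\lfloor\tfrac16\log_2T\rfloor\},\qquad\delta=T^{-1/2}\rho^{-k}\le T^{-1/3}.
$$
Since $m=O(\log T)$, we have $\liminf k/m>0$.

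Let $\mathbb P_{\mathrm{ref}}$ be the law of the reference experiment. Define $\mathbb P_0$ in the same way, except that in randomized periods the sign $\omega_t$ has conditional mean $-T^{-1/2}/\psi_t(U_t)$ given $U_t$. Then $\mathbb P_0$ is an environment with $f^*=h_t=0$. It and all environments $\mathbf P$ have conditional noise variance $1/4+o(1)$ uniformly.

A sign with small mean $\mu$ has divergence $\mu^2/2+O(\mu^4)$ from a fair sign. Hence
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\mathrm{ref}})\le(m-k)\ell\,\frac{2+o(1)}T=2\Big(1-\frac km\Big)+o(1). \tag{17}
$$

Suppose that an estimator had the property in the theorem. Then $\sqrt T\tilde R\xrightarrow d\mathcal N(0,1)$ under $\mathbb P_0$. Convergence along every sequence of environments implies convergence uniformly in $\mathbf P$. The coupling and (16) therefore give $\sqrt T\tilde R\xrightarrow d\mathcal N(2,1)$ under $\mathbb P_{\mathrm{ref}}$.

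Relative entropy cannot increase under a measurable map, and it is lower semicontinuous under weak convergence. Thus
$$
\liminf\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\mathrm{ref}})\ge\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(2,1)\big)=2 .
$$
This contradicts (17). ∎

## Appendix E. Construction of the Nuisance Estimators

**Proposition 4.** *Let $\mathcal X\subset\mathbb R^d$ be a Borel set, let $f^*$ be fixed, and let $\pi^{\mathrm e}$ be a contrast. Suppose that Assumption 1 holds with a known $B$. Suppose that period $1$ is preceded by a pilot of $m_0\to\infty$ windows satisfying Assumptions 1–3 with the same $f^*,p,\bar\alpha,\Gamma$. Suppose also that $\sum_{t=2}^T|h_t-h_{t-1}|=o_p(T/r)$ for a known integer $r\to\infty$ with $r=o(T)$. Then there are estimators satisfying Assumption 4.*

Taking $m_0=o(m)$ makes the pilot a negligible fraction of the experiment.

*Proof.* Let $n=m_0\ell$ and $\zeta=n^{-1/2}+e^{-\lambda m_0/32}$.

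*The regression.* Fix a refining sequence of finite partitions of $\mathbb R^d$ that generates the Borel sets. Use the finest one with at most $\zeta^{-1/2}$ cells. For an action $a$ and a cell $S$, let $\hat R_{a,S}$ be the FW estimator on the pilot with weight $\mathbb 1_{\{a\}\times S}$. Let $\hat p(S)$ be the empirical frequency of $S$.

On $\{a\}\times S$, define $\hat f$ as $\hat R_{a,S}/\hat p(S)$ truncated to $[-B,B]$, or as zero if $\hat p(S)=0$. If $\bar f$ is the cell average of $f^*$, then
$$
p(S)|\hat f-\bar f|\le|\hat R_{a,S}-p(S)\bar f|+3B|\hat p(S)-p(S)| .
$$
By Theorem 1, the right side has expectation $O(\zeta)$. Summing over cells shows that $\hat f-\bar f\to0$ in $L^1$, and hence in $L^2$ by boundedness. The martingale convergence theorem gives $\|\bar f-f^*\|\to0$.

*The weight.* Consider the map that sends $w$ to $w+\pi^{\mathrm e}-Cw-\langle1,w\rangle/K$, truncated to $[-M_0,M_0]$. It fixes $w^*$ and is a $(1-\lambda)$-contraction in $\|\cdot\|$.

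Starting from zero, iterate it $\lfloor\sqrt{n/2}\rfloor$ times with two substitutions. Replace $C$ by the average of $C_t$ over the first half of the pilot. In each iteration, replace integrals over $p$ by averages over a fresh batch of $\lfloor\sqrt{n/2}\rfloor$ covariates from the second half.

All iterates are bounded by $M_0$. By Assumption 3 and the independence of the fresh batch, each step has an error of expected norm $o(1)$, uniformly over steps. Summing the geometric series gives $\mathbb E\|\hat w-w^*\|\to0$.

*The trend.* For $t>r$, let $\hat h_t$ be the mean of $Y_s-\hat f(Z_s)$ over the preceding $r$ periods, truncated to $[-2B,2B]$. For $t\le r$, let it be zero. For $t>r$,
$$
|\hat h_t-h_t|\le|W_t|+\|\hat f-f^*\|+\sum_{s=t-r+1}^t|h_s-h_{s-1}|,
$$
where $W_t$ is an average of $r$ martingale differences with bounded variance. The average of the right side over $t$ is $o_p(1)$. Boundedness then gives $T^{-1}\sum_t(\hat h_t-h_t)^2\to0$ in probability. ∎
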